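# Posterior Contraction for Bayesian Dynamic Correlation Models with Unit-Vector Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying correlation matrix can be given a prior by conditioning Gaussian processes to have unit norm and using them as the rows of its Cholesky factor. The conditioned law is not Gaussian, so the usual theory of posterior contraction does not apply to it. Lan et al. (2020), who introduced this prior, obtained a rate for an unconstrained covariance model with zero mean and left the correlation model open. We solve this problem for a class of stationary kernels of any finite smoothness $\nu>1/2$, including the Matérn kernels. With means, variances and correlations all unknown, the posterior contracts at the rate given by the concentration function of the unconstrained process. There is no logarithmic loss and no restriction on the numbers of trials and time points. A random scale gives adaptation at the exact minimax rate. Finite smoothness cannot be dropped: for the squared exponential kernel with fixed hyperparameters, the posterior is inconsistent unless the first correlation function lies in a three-parameter family.

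## 1 Introduction

Learning how the dependence among several signals changes over time is a basic task in multivariate analysis. In studies of brain connectivity, for example, the correlations between recording sites are the main target, while the means and variances are nuisance functions that also evolve. A nonparametric prior for this problem has to keep a matrix positive definite, with unit diagonal, at every time.

Many priors for covariance processes are built from products of Gaussian processes (GPs), as in Wilson and Ghahramani (2011) and Fox and Dunson (2015). Lan et al. (2020) instead separate variances from correlations, following Barnard et al. (2000). They give each row of the Cholesky factor of the correlation matrix a *unit-vector Gaussian process* (uvGP) prior. Their Theorem 2.2 states a contraction rate in terms of the concentration function of van der Vaart and van Zanten (2008). It concerns a simpler model, with zero mean and an unconstrained GP on the Cholesky factor of the covariance. They pose contraction for the correlation model as an open problem.

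Related theory is available for other priors. Hu (2010) derives rates for a scalar response with unknown mean and variance functions. Li et al. (2024) prove consistency for a thresholded GP model of spatially varying correlation. Coulson et al. (2026) study dynamic correlations through a factor model with shrinkage priors. Hardcastle et al. (2026) reach the rate $n^{-\beta/(2\beta+1)}$, up to a logarithm, for spline factor loadings whose dimension is tuned to the smoothness $\beta$. For paths in a compact manifold, Wang and Lerman (2015) obtain $n^{-1/4+\epsilon}$ with a discretized Brownian prior. To our knowledge, not even consistency has been established for the uvGP prior.

The difficulty is that a uvGP is conditioned on a null event, with one nonlinear constraint at each of $N$ time points. A direct volume comparison loses a factor $e^{CN}$, whereas a rate $\varepsilon_n$ allows only $e^{Cn\varepsilon_n^2}$. We replace the Cameron–Martin shift by rotations that vary slowly in time, and control the prior one frequency band at a time.

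Several ingredients are borrowed. Slow rotations are the spin waves of statistical mechanics (Mermin and Wagner, 1966; Pfister, 1981). The separate treatment of tangential and normal directions through commutators comes from the regularity theory of harmonic maps (e.g. Da Lio and Rivière, 2011); see Garban and de Montgolfier (2026) for a connection between that theory and lattice spin models. The one-sided multiplier that we use at the ends of the time interval is a Wiener–Hopf device (Eskin, 1981).

Our contributions are: (a.) prior mass and sieve bounds for the uvGP that have the Gaussian order, uniformly in $N$; (b.) a contraction theorem for the dynamic correlation model; (c.) adaptation at the exact minimax rate; (d.) an inconsistency theorem for the squared exponential kernel.

Section 2 describes the model and states the bounds for the prior. Section 3 gives the results on the posterior, and Section 4 discusses their limits. All proofs are in the supplementary material.

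## 2 Structured Bayesian Modeling of Correlation Processes

Let $I=[0,1]$ and let $t_1<\dots<t_N$ be points of $I$. For a fixed $c_0>0$, assume that $t_{j+1}-t_j\ge c_0/N$ and that every point of $I$ is within $1/(c_0N)$ of some $t_j$. Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|g\|_N^2=N^{-1}\sum_j|g(t_j)|^2$, and $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

### 2.1 Unit-Vector Gaussian Process Priors

**Definition 1 (Unit-vector Gaussian process; Lan et al., 2020).** Let $d\ge2$ and $\mathbf e=\mathbf e_d=(0,\dots,0,1)^{\mathsf T}\in\mathbb R^d$. Let $Z$ have $d$ independent centered GP coordinates with covariance $\gamma\,\mathcal C(t-t')$. The uvGP prior $\Pi_\gamma$ is the law of $z=(\mathbf e+Z(t_j))_{j\le N}$ given that all $N$ vectors have norm one. With $\mathbf K=[\mathcal C(t_j-t_k)]$, its density with respect to the uniform probability measure on $(\mathcal S^{d-1})^N$ is proportional to

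$$
\exp\Big\{-\frac1{2\gamma}\sum_{j,k}(\mathbf K^{-1})_{jk}\,(z_j-\mathbf e)\cdot(z_k-\mathbf e)\Big\}. \tag{2.1}
$$

**Definition 2 (Regular kernel).** Put $r=\nu+1/2$. The kernel is *regular of order $\nu$* if $\mathcal C(t)=(2\pi)^{-1}\int e^{it\xi}q(\xi)^{-1}d\xi$ for an even function $q\in C^2$ with

$$
q(\xi)\asymp\langle\xi\rangle^{2r},\qquad |q^{(k)}(\xi)|\lesssim\langle\xi\rangle^{2r-k},\quad k=1,2 .
$$

Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^r=H^r(\mathbb R)$, with inner product $\langle f,g\rangle_q=\int q\,\hat f\cdot\overline{\hat g}$ and norm $\|\cdot\|_q$.

**Remark 1.** The Matérn kernel of smoothness $\nu$ is regular of order $\nu$. The kernel $\exp(-|t|^s/2\rho^s)$ of Lan et al. (2020) is regular of order $s/2$ when $0<s<2$. Indeed, the radial profile $p_k$ of the isotropic $s$-stable density on $\mathbb R^k$ satisfies $p_k(x)\asymp\langle x\rangle^{-k-s}$ (Blumenthal and Getoor, 1960) and $p_k'(x)=-2\pi xp_{k+2}(x)$, and $1/q$ is a rescaling of $p_1$.

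Our first result shows that the constraints change the Gaussian estimates only through constants.

**Theorem 2.1 (Concentration of the prior).** *Let $\mathcal C$ be regular of order $\nu>1/2$, and fix $a\in(0,1]$ and $K\ge1$. There are positive constants $C,c,\Lambda_0$, depending only on $\mathcal C,d,c_0,a,K$, with the following property. Suppose that*

$$
\Lambda\ge\max(\Lambda_0,N^a),\qquad \gamma\Lambda^{1-2\nu}\le\Lambda^{-a}, \tag{2.2}
$$

*and put $\varepsilon=\sqrt\gamma\,\Lambda^{-\nu}$.*

1. *With $\Pi_\gamma$-probability at least $1-e^{-K\Lambda}$, there is $g\in H^r$ with $\|g\|_q^2\le C\gamma\Lambda$ and $\|z-\mathbf e-g\|_N\le C\varepsilon$.*
2. *If $\|f_0\|_q^2\le\gamma\Lambda$ and all $z_j^0=\mathbf e+f_0(t_j)$ are unit vectors, then*

$$
\Pi_\gamma\Big(\|z-z^0\|_N\le C\varepsilon,\ \max_j|z_j-z^0_j|\le C\Lambda^{-c}\Big)\ge e^{-C\Lambda}.
$$

*Proof.* The proof occupies Section A. ∎

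### 2.2 The Dynamic Correlation Model

Fix $D\ge2$. We observe $M$ trials at each time point, all independent:

$$
\begin{gathered}
\mathbf y_{mj}\sim\mathcal N_D\big(\boldsymbol\mu(t_j),\boldsymbol\Sigma(t_j)\big),\qquad m\le M,\ j\le N,\\
\boldsymbol\Sigma=\operatorname{diag}(e^{\boldsymbol\tau})\,\mathbf P\operatorname{diag}(e^{\boldsymbol\tau}),\qquad \mathbf P=[\rho_{ik}]=\mathbf L\mathbf L^{\mathsf T}.
\end{gathered}\tag{2.3}
$$

The matrix $\mathbf L$ is lower triangular with rows $\mathbf l_1=1$ and $\mathbf l_i\in\mathcal S^{i-1}$. Under the prior $\Pi$, the pair $(\boldsymbol\mu,\boldsymbol\tau)$ is any centered Gaussian element of $C(I,\mathbb R^{2D})$. Each $\mathbf l_i$, $i\ge2$, has the law (2.1) with $d=i$. These components are independent.

The true parameter $\vartheta_0=(\boldsymbol\mu_0,\boldsymbol\tau_0,\mathbf L_0)$ is continuous on $I$, and $\mathbf L_0(t)$ is nonsingular for every $t$. We let $n=MN\to\infty$, with no relation between $M$ and $N$ unless one is stated.

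## 3 Posterior Contraction Theorems

### 3.1 The Rate Given by the Concentration Function

For a centered Gaussian element $W$ of $C(I,\mathbb R^p)$ with RKHS $\mathbb H$, the concentration function at $w_0$ is

$$
\phi_{w_0}(\varepsilon)=\inf_{h\in\mathbb H:\ \|h-w_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log\Pr(\|W\|_\infty<\varepsilon).
$$

Let $\phi_1$ be this function for $(\boldsymbol\mu,\boldsymbol\tau)$ at $(\boldsymbol\mu_0,\boldsymbol\tau_0)$. For $i\ge2$, let $\phi_i$ be this function for the *unconstrained* process $Z$ of Definition 1, with $d=i$, at $\mathbf l_{0i}-\mathbf e_i$. Let $d_n^2(\vartheta,\vartheta_0)$ be the squared Hellinger distance between the normal laws in (2.3), averaged over the $t_j$.

**Theorem 3.1 (Posterior contraction).** *Let $\mathcal C$ be regular of order $\nu>1/2$ and fix $\gamma>0$. Suppose that $\varepsilon_n\to0$ and*

$$
\max_{1\le i\le D}\phi_i(\varepsilon_n)\le n\varepsilon_n^2 . \tag{3.1}
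$$

*Then, for some constant $C$,*

$$
\mathrm E_0\,\Pi\Big(d_n(\vartheta,\vartheta_0)+\|\mathbf P-\mathbf P_0\|_N>C\varepsilon_n\ \Big|\ Y^{(n)}\Big)\to0 . \tag{3.2}
$$

*Proof.* The argument is given in Section B. ∎

**Remark 2.** Condition (3.1) is the one that Lan et al. (2020) impose in the covariance model. Our proof applies to that model as well; see the end of Section B.1. For a continuous nonsingular true factor and $n\varepsilon_n^2\to\infty$, it gives their conclusion with an unknown mean and with a constant in place of their diverging factor $M_n$.

### 3.2 Adaptation to Unknown Smoothness

We now give $\gamma$ the Weibull hyperprior that van Waaij and van Zanten (2016) used for unconstrained GPs.

**Theorem 3.2 (Adaptive rate).** *Let $\mathcal C$ be regular of order $\nu>1/2$, and let $\gamma=J^{2\nu+1}/n$ with $J$ standard exponential. Given $\gamma$, let the coordinates of $(\boldsymbol\mu,\boldsymbol\tau)$ be GPs and the rows be uvGPs, all independent and all with kernel $\gamma\mathcal C$. If the entries of $\vartheta_0$ belong to the Hölder class $C^\beta(I)$, where $1/2<\beta<\nu+1/2$, then (3.2) holds with $\varepsilon_n=n^{-\beta/(2\beta+1)}$.*

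*Proof.* This is also proved in Section B. ∎

**Remark 3.** The rate is minimax for $\mathbf P$ when $M\le N^{2\beta}$, by the usual argument. Take $\mathbf l_2=(\sin\varphi,\cos\varphi)$, the other rows at their poles, and $\boldsymbol\mu=\boldsymbol\tau=0$. Let $\varphi$ run over the subset sums of $k\asymp n^{1/(2\beta+1)}$ disjoint smooth bumps, of width $1/k$ and height a small multiple of $k^{-\beta}$. One bump costs a bounded Kullback–Leibler divergence and contributes order $k^{-2\beta-1}$ to the squared loss. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk of order at least $k^{-2\beta}$.

### 3.3 The Squared Exponential Kernel

Theorem 3.1 covers $\exp(-|t|^s/2\rho^s)$ for every $1<s<2$. At $s=2$ the RKHS is dense in $C(I)$, so the conditions on the rows in (3.1) still hold for some $\varepsilon_n\to0$. Yet the conclusion fails.

**Theorem 3.3 (Inconsistency).** *In the model of Section 2.2, let $\mathcal C(t)=\exp(-t^2/2\rho^2)$ with $\gamma$ and $\rho$ fixed. Let $N\to\infty$ and $M\le e^N$. Suppose that the true correlation $\rho_{0,12}$ is not of the form $\cos(b_0+b_1t+b_2t^2)$ with real $b_0,b_1,b_2$. Then for some $c>0$,*

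$$
\mathrm E_0\,\Pi\big(\|\rho_{12}-\rho_{0,12}\|_N>c\ \big|\ Y^{(n)}\big)\to1 .
$$

*Proof.* Section C contains the proof. ∎

**Remark 4.** The theorem applies, for example, to $\rho_{0,12}(t)=t/2$. It does not conflict with the experiments of Lan et al. (2020), which use $s=2$ with a nugget and random hyperparameters.

## 4 Conclusion

For regular kernels of order $\nu>1/2$, the concentration function of a GP continues to give a contraction rate after the process is conditioned to a sphere. This provides frequentist guarantees for the dynamic correlation model, including exact minimax adaptation. For the squared exponential kernel, the same conditioning leaves only three degrees of freedom in $\rho_{12}$ in the limit. This is a reason to prefer Matérn kernels in this model.

Some cases are not settled here. We do not treat $\nu\le1/2$, where the energy bounds in our proof no longer control the uniform norm, or a growing dimension $D$. We also do not treat the inverse-Gamma and log-normal hyperpriors of Lan et al. (2020). In particular, whether a random length scale restores consistency at $s=2$ remains open.

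---

# SUPPLEMENTARY MATERIAL

## A Concentration of the Unit-Vector Gaussian Process

In this section $r=\nu+1/2>1$, and $\lesssim$ hides constants that depend only on $q,d,c_0,a$. Norms are taken over $\mathbb R$ unless $I$ is indicated. We write $S_\lambda$ for the Fourier projection onto $|\xi|\le\lambda$. It is orthogonal for $\langle\cdot,\cdot\rangle_q$.

### A.1 Analytic Preliminaries

We use four standard facts.

- **(E)** There is a linear extension operator $\mathcal E$ that is bounded from $H^s(I)$ to $H^s$ and from $W^{k,\infty}(I)$ to $W^{k,\infty}$ for all $s,k\ge0$ (Stein, 1970, Chapter VI, and interpolation). We write $\mathcal Eg$ for $\mathcal E(g|_I)$.
- **(M)** For $s\ge0$, $\|gh\|_{H^s}\lesssim\|g\|_\infty\|h\|_{H^s}+\|h\|_\infty\|g\|_{H^s}$. If $F$ is smooth, $F(0)=0$ and $\|g\|_\infty\lesssim1$, then $\|F(g)\|_{H^s}\lesssim\|g\|_{H^s}$ (Tao, 2006, Lemmas A.8 and A.9).
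- **(Z)** If $N$ is large and $g$ vanishes at all $t_j$, then $\|g\|_{L^2(I)}\lesssim N^{-r}\|g\|_{H^r}$ (Narcowich et al., 2005). For any $g$, the fundamental theorem of calculus gives $\|g\|_N\lesssim\|g\|_2+N^{-1}\|g'\|_2\lesssim\|g\|_2+N^{-r}\|g\|_{H^r}$.
- **(BS)** For $s>1/2$ and $x\le1$, the unit ball of $H^s$ is covered by $\exp(Cx^{-1/s})$ balls of radius $x$ in $L^\infty(I)$ (Birman and Solomjak, 1967).

For $\kappa\ge1$ and $b\ge-r$, define

$$
\|g\|_{\kappa,b}^2=\kappa^{2r}\int\langle\xi/\kappa\rangle^{2r+2b}|\hat g(\xi)|^2d\xi .
$$

These norms are increasing and log-convex in $b$, and $\|g\|_{\kappa,-r}=\kappa^r\|g\|_2$. Comparing weights and using the Cauchy–Schwarz inequality gives

$$
\|g\|_{\kappa,b}\asymp\kappa^r\|g\|_2+\kappa^{-b}\|g\|_{H^{r+b}},\qquad \|g^{(k)}\|_\infty\lesssim\kappa^{k-\nu}\|g\|_{\kappa,b}\quad(k<\nu+b), \tag{A.1}
$$

$$
|\langle g,h\rangle_q|\lesssim\kappa^{-1}\|g\|_{H^{r+1}}\|h\|_{\kappa,-1}\lesssim\|g\|_{\kappa,1}\|h\|_{\kappa,-1}. \tag{A.2}
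$$

By (E) and log-convexity between $b=-r$ and $b=2$, for $0<\theta\le1$,

$$
\kappa^r\|g\|_{L^2(I)}\lesssim\theta^{r+2}T,\quad\kappa^{-2}\|g\|_{H^{r+2}}\lesssim T\quad\Longrightarrow\quad\|\mathcal Eg\|_{\kappa,1}\lesssim\theta T. \tag{A.3}
$$

Fix a smooth map $F$ with $F(x)=(\mathbf e+x)/|\mathbf e+x|-\mathbf e$ for $|\mathbf e+x|\ge1/2$. If $1/2\le|\mathbf e+g|\le2$ on $I$, put $g^\natural=F(\mathcal Eg)$. By (E) and (M),

$$
\mathbf e+g^\natural=\frac{\mathbf e+g}{|\mathbf e+g|}\ \text{ on }I,\qquad\|g^\natural\|_{H^s}\lesssim\|g\|_{H^s}\quad(0\le s\le r+2). \tag{A.4}
$$

Finally, let $m=\lceil r\rceil+1$ and $[W]_\kappa=\max_{1\le k\le m}\kappa^{-k}\|W^{(k)}\|_\infty$.

**Lemma A.1.** *For a bounded real function $W$ and $|b|\le1$,*

$$
\begin{gathered}
\|Wg\|_{\kappa,b}\lesssim(\|W\|_\infty+[W]_\kappa)\|g\|_{\kappa,b},\\
|\langle Wg,h\rangle_q-\langle g,Wh\rangle_q|\lesssim[W]_\kappa\|g\|_{\kappa,-1/2}\|h\|_{\kappa,-1/2}.
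\end{gathered}
$$

*The first bound also holds for $b=3$ if $m$ is replaced by $m+2$ in $[W]_\kappa$.*

*Proof.* Rescaling time by $\kappa$ reduces the claims to $\kappa=1$, with $q$ replaced by $p(\xi)=\kappa^{-2r}q(\kappa\xi)$. Since $2r\ge2$, we have $|p^{(k)}|\lesssim\langle\xi\rangle^{2r-k}$ for $k\le2$, uniformly in $\kappa$. The first bound follows from the Leibniz rule and interpolation.

For the second, let $Q_0$ project onto $|\xi|\le1$ and $Q_j$ onto $2^{j-1}<|\xi|\le2^j$. Write $\mathrm{Op}(p)$ for the Fourier multiplier with symbol $p$. We bound $Q_j[\mathrm{Op}(p),W]Q_k$ on $L^2$. Put $J=\max(j,k)$.

In this block we may replace $p$ by $p_J=p\,\chi(2^{-J}\cdot)$, where $\chi$ is a smooth cutoff equal to one on $[-1,1]$. The commutator then has kernel $\check p_J(x-y)(W(y)-W(x))$. Its norm is at most a constant times

$$
\|W'\|_\infty\int|x\check p_J(x)|\,dx\lesssim\|W'\|_\infty\|p_J'\|_2^{1/2}\|p_J''\|_2^{1/2}\lesssim[W]_1\,2^{J(2r-1)}.
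$$

We use this when $|j-k|\le2$.

When $|j-k|\ge3$, the block does not change if we subtract from $W$ a function with spectrum in $|\xi|\le2^{J-2}$. By Jackson's inequality the remainder can be made $O(2^{-Jm}[W]_1)$ in the uniform norm. The block therefore has norm $\lesssim[W]_12^{J(2r-m)}\le[W]_12^{-J/2}2^{(j+k)(r-1/2)}$. Summing over $j,k$ with the Cauchy–Schwarz inequality proves the claim. ∎

The next lemma controls kernel interpolation in a norm weaker than the RKHS norm, including outside $I$. Put $\langle g,h\rangle_\kappa=\langle g,h\rangle_q+\kappa^{2r}\int gh$, whose norm is equivalent to $\|\cdot\|_{\kappa,0}$. Let $\mathcal P$ be the orthogonal projection, for this inner product, whose null space consists of the functions vanishing at all $t_j$. Then $\mathcal Pg$ agrees with $g$ at the $t_j$ and depends only on these values.

**Lemma A.2.** *Fix $0<\delta<1/2$. For $\kappa_0\le\kappa\le N$, with $\kappa_0$ and the implied constant depending also on $\delta$,*

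$$
\|\mathcal Pg\|_{\kappa,-\delta}\lesssim\|g\|_{\kappa,-\delta}+(\kappa/N)^\delta\|g\|_{\kappa,0}.
$$

*Proof.* Put $G=g+\mathcal E(\mathcal Pg-g)$. By (E) and (Z),

$$
\|G-g\|_{\kappa,-r}\lesssim(\kappa/N)^r\|g\|_{\kappa,0},\qquad\|G-g\|_{\kappa,0}\lesssim\|g\|_{\kappa,0}.
$$

By log-convexity, $\|G\|_{\kappa,-\delta}$ obeys the claimed bound.

Let $\chi$ be smooth, zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. Since $\mathcal Pg=G$ on $I$, we have $\mathcal Pg=G+V_1+V_2$. Here $V_1=(1-\chi)(\mathcal Pg-G)$ is supported in $(-\infty,0]$, and $V_2=\chi(\mathcal Pg-G)$ is supported in $[1,\infty)$. Define

$$
\mathcal TV(t)=\frac{\kappa^{2\delta}}{\Gamma(2\delta)}\int_0^\infty V(t+x)\,x^{2\delta-1}e^{-\kappa x}dx .
$$

Its symbol $(1-i\xi/\kappa)^{-2\delta}$ has modulus $\langle\xi/\kappa\rangle^{-2\delta}$ and real part at least $\cos(\pi\delta)\langle\xi/\kappa\rangle^{-2\delta}$. The function $\mathcal TV_1$ vanishes on $[0,\infty)$, so it is orthogonal to $\mathcal Pg$. Hence

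$$
\|V_1\|_{\kappa,-\delta}^2\lesssim\langle V_1,\mathcal TV_1\rangle_\kappa=-\langle G,\mathcal TV_1\rangle_\kappa-\langle V_2,\mathcal TV_1\rangle_\kappa .
$$

The first pairing on the right is $O(\|G\|_{\kappa,-\delta}\|V_1\|_{\kappa,-\delta})$. In view of the supports, the second equals $\langle\chi V_2,\mathcal TV_1\rangle_q-\langle V_2,\chi\mathcal TV_1\rangle_q$. Since $[\chi]_\kappa\lesssim\kappa^{-1}$, Lemma A.1 gives

$$
\|V_1\|_{\kappa,-\delta}\lesssim\|G\|_{\kappa,-\delta}+\kappa^{-1}\|V_2\|_{\kappa,-\delta}.
$$

By reflection, the same holds with $V_1$ and $V_2$ exchanged. Add the two inequalities and absorb the last terms for large $\kappa$. ∎

### A.2 Energy and Rotations

For $z\in(\mathcal S^{d-1})^N$, let $f_z$ be the function of least $\|\cdot\|_q$-norm with $f_z(t_j)=z_j-\mathbf e$. The expression (2.1) equals $\exp(-\|f_z\|_q^2/2\gamma)$. Since $f_z$ is a combination of the functions $\mathcal C(\cdot-t_j)$,

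$$
\langle f_z,h\rangle_q\ \text{ depends only on }h(t_1),\dots,h(t_N). \tag{A.5}
$$

A fixed map $R:\mathbb R\to SO(d)$ acts by $(Rz)_j=R(t_j)z_j$ and preserves the uniform measure. Put $\Delta_R(z)=\|f_{Rz}\|_q^2-\|f_z\|_q^2$. Then

$$
\Pi_\gamma(R\mathcal A)=\int_{\mathcal A}e^{-\Delta_R/2\gamma}\,d\Pi_\gamma,\qquad\text{and hence}\qquad\Pi_\gamma(\Delta_R\le-2\gamma x)\le e^{-x}. \tag{A.6}
$$

To bound $\Delta_R(z)$ from above, we may replace $f_{Rz}$ by any function that interpolates $Rz-\mathbf e$.

**Lemma A.3.** *Let $\Lambda'\ge N$ and $\varepsilon'=\sqrt\gamma\,\Lambda'^{-\nu}\le1$. Then $\Pi_\gamma(\|f_z\|_q^2>x\gamma\Lambda')\le e^{(C-x/4)\Lambda'}$ for all $x\ge0$. If $\|f_{z^0}\|_q^2\le\gamma\Lambda'$, then $\Pi_\gamma(\max_j|z_j-z_j^0|\le\varepsilon')\ge e^{-C\Lambda'}$.*

*Proof.* Put $p=(d-1)N$. For an integer $k\ge1$, (BS) covers $\{\|f_z\|_q^2\le k\gamma\Lambda'\}$ by $e^{C\Lambda'}$ uniform balls of radius $\sqrt k\,\varepsilon'$. This set therefore has uniform measure at most $e^{C\Lambda'}(\sqrt k\,\varepsilon')^p$. Summing over shells, the integral of (2.1) over $\{\|f_z\|_q^2\ge x\gamma\Lambda'\}$ is at most $\varepsilon'^pe^{(C-x/4)\Lambda'}$.

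If $\max_j|z_j-z^0_j|\le\varepsilon'$, interpolate $z-z^0$ by disjoint smooth bumps of width $c_0/N$. This gives $\|f_z\|_q\le\|f_{z^0}\|_q+C\varepsilon'N^r\lesssim\sqrt{\gamma\Lambda'}$. The integral of (2.1) over such $z$ is thus at least $\varepsilon'^pe^{-C\Lambda'}$. The cases $x=0$ and $z^0\equiv\mathbf e$ bound the normalizing constant on both sides, and both claims follow. ∎

With $\Lambda'=\Lambda$ and $g=f_z$, this proves Theorem 2.1 when $\Lambda\ge N$, since (2.2) implies $\varepsilon\le\Lambda^{-1/2}$.

From now on $N^a\le\Lambda<N$. Since $N>\Lambda_0$, we may take $N$ large. Set

$$
c=\frac{a^2}{4(m+2)},\qquad\eta=N^{-c},\qquad\delta=\frac12-\frac c4 .
$$

For $\lambda\in[\Lambda,N]$, write $A=\sqrt{\gamma\lambda}$. By (2.2) and $\nu>1/2$, we have $A\lambda^{-\nu}\le N^{-a^2/2}$.

Let $B\ge1$. Call $f\in H^r$ *controlled at $\lambda$* if $|\mathbf e+f(t_j)|=1$ for all $j$ and

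$$
\|S_{\lambda'}f\|_q^2\le B\gamma\min(\lambda',N)\qquad\text{for all }\lambda'\ge\lambda .
$$

Let $\mathcal G_\lambda$ be the set of $z$ for which $f_z$ is controlled at $\lambda$. We will pass from $\mathcal G_\lambda$ to $\mathcal G_{\lambda/2}$ with high probability.

The argument uses a second parameter $\ell\ge1$. **Implied constants never depend on $B$ or $\ell$.** The threshold for $N$ may depend on them, and $o(1)$ refers to $N\to\infty$ with $B$ and $\ell$ fixed.

**Lemma A.4.** *Let $f$ be controlled at $\lambda\in[\Lambda,N]$, and let $\kappa=\lambda/\ell$. For large $N$ the following are well defined:*

$$
\begin{gathered}
g=S_\kappa f,\qquad u=f-g,\qquad v=\mathbf e+g^\natural,\qquad w=\mathcal E(g-g^\natural),\\
\omega=\|u\|_{\kappa,-1}+(\kappa/N)^r\|f\|_q .
\end{gathered}
$$

*On $I$ we have $\mathbf e+f=v+w+u$ and $|v|=1$. Moreover:*

1. *$\|v\|_\infty\lesssim1$, $\ \|v^{(k)}\|_\infty\lesssim\eta\kappa^k$ for $1\le k\le m+2$, and $\|u\|_\infty+\|w\|_\infty\lesssim\eta$.*
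2. *$\kappa^r\|w\|_{L^2(I)}\lesssim\omega\le C_0\sqrt BA$ for a constant $C_0$, and $\|w\|_{\kappa,1}\lesssim\sqrt BA$.*
3. *$\|u\|_{\kappa,-\delta}+(\kappa/N)^\delta\|u\|_{\kappa,0}\lesssim\sqrt BA\,N^{c/4}$.*

*Proof.* For large $N$, we have $\eta_0:=\sqrt BA\kappa^{-\nu}\le\eta^{m+2}$ and $\eta\kappa\ge1$. The Cauchy–Schwarz inequality on dyadic bands, together with $\nu>1/2$, gives

$$
\|u\|_\infty\lesssim\sum_{k\ge0}(2^k\kappa)^{-\nu}\sqrt{B\gamma2^k\lambda}\lesssim\eta_0,\qquad\|g^{(m+2)}\|_\infty\lesssim\eta_0\kappa^{m+2}.
$$

In particular $|\mathbf e+g(t_j)|=1+O(\eta_0)$. Lagrange interpolation at the $m+2$ nearest design points shows that $\|g\|_{L^\infty(I)}\lesssim1+\eta_0(\kappa/N)^{m+2}\lesssim1$. The Landau–Kolmogorov inequality on $I$ then gives

$$
\|g^{(k)}\|_{L^\infty(I)}\lesssim1+(\eta\kappa)^k\lesssim\eta\kappa^k,\qquad1\le k\le m+2 .
$$

Since $\kappa\le N$, it follows that $|\mathbf e+g|=1+O(\eta)$ on all of $I$. So $g^\natural$ is defined, and (E) and the chain rule give the bounds on $v$.

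For $b\in\{\delta,1\}$, splitting into dyadic bands gives

$$
\|u\|_{\kappa,-b}^2\lesssim\sum_{k\ge0}2^{-2kb}B\gamma\min(2^k\lambda,N).
$$

This is $O(BA^2)$ for $b=1$ and $O(BA^2(N/\lambda)^{1-2\delta})$ for $b=\delta$. Also $\|u\|_{\kappa,0}^2\lesssim\|f\|_q^2\le B\gamma N$. Part 3 and the bound on $\omega$ follow.

On $I$,

$$
|w|=\big||\mathbf e+g|-1\big|\le|u|+\big||\mathbf e+f|^2-1\big|.
$$

The function $|\mathbf e+\mathcal Ef|^2-1$ vanishes at the design points. Its $H^r$-norm is $O(\|f\|_q)$ by (M), because $f$ is bounded on $I$ by a constant. Thus (Z) gives $\kappa^r\|w\|_{L^2(I)}\lesssim\omega$. By (A.4), $\|g-g^\natural\|_{H^{r+2}}\lesssim\kappa^2\sqrt BA$. Now (A.3) with $\theta=1$ bounds $\|w\|_{\kappa,1}$, and (A.1) gives $\|w\|_\infty\lesssim\eta_0$. ∎

We record two consequences. Applying (A.2) to $g$ and $u$ separately gives

$$
|\langle f,Y\rangle_q|\lesssim\sqrt BA\,\|Y\|_{\kappa,1}. \tag{A.7}
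$$

If $R$ takes values in $SO(d)$ and $[R]_\kappa\lesssim\eta$, then Lemma A.1, applied entrywise, gives

$$
\|Ru\|_q^2-\|u\|_q^2=\langle Ru,Ru\rangle_q-\langle u,R^{\mathsf T}Ru\rangle_q=O(\eta BA^2N^{c/2})=o(A^2). \tag{A.8}
$$

### A.3 The Energy in One Frequency Band

**Lemma A.5.** *Given $\theta>0$ and $K\ge1$, there is $B_0$ such that for $B\ge B_0$, large $N$ and $\lambda\in[\Lambda,N]$,*

$$
\Pi_\gamma\big(z\in\mathcal G_\lambda,\ \|(S_{2\lambda}-S_\lambda)f_z\|_q>\theta\sqrt BA\big)\le e^{-K\lambda}.
$$

*Proof.* Let $z\in\mathcal G_\lambda$, $f=f_z$ and $h=(S_{2\lambda}-S_\lambda)f$. Apply Lemma A.4 with $\ell$ to be chosen. Put $\Omega_0=hv^{\mathsf T}-vh^{\mathsf T}$ and $\psi=v\cdot h$. Then $h=\Omega_0v+\psi v$ on $I$, so (A.5) gives

$$
\|h\|_q^2=\langle f,h\rangle_q=\langle f,\Omega_0v\rangle_q+\langle f,(\mathcal P\psi)v\rangle_q . \tag{A.9}
$$

Since $\|h\|_{\kappa,b}\asymp\ell^b\|h\|_q$ and $\kappa/N\le1/\ell$, Lemmas A.1 and A.2 give

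$$
\|\Omega_0\|_{\kappa,3}\lesssim\ell^3\|h\|_q,\qquad\|\psi\|_{\kappa,\delta}\lesssim\ell^\delta\|h\|_q,\qquad\|\mathcal P\psi\|_{\kappa,-\delta}\lesssim\ell^{-\delta}\|h\|_q . \tag{A.10}
$$

*The tangential term.* Let $\mathcal U$ be the set of skew-symmetric matrix functions $\Omega$ with $\|\Omega\|_{\kappa,3}\le A$. For $\Omega\in\mathcal U$, put $R=\exp\Omega$. By (A.1), $\|\Omega\|_\infty+[\Omega]_\kappa\lesssim\eta$. The same bound holds for $R-\mathbf I$ and for $V=\sum_{k\ge2}\Omega^{k-1}/k!$.

Put $X=(R-\mathbf I)(v+w)$. Since $X-\Omega v=V\Omega v+(R-\mathbf I)w$, Lemma A.1 gives $\|X-\Omega v\|_{\kappa,1}=o(A)$ and $\|X\|_{\kappa,1}\lesssim A$. The function $g+X+Ru$ interpolates $Rz-\mathbf e$, and $\langle g,u\rangle_q=0$. Therefore

$$
\begin{aligned}
\Delta_R(z)&\le2\langle f,X\rangle_q+\|X\|_q^2+2\langle g+X,(R-\mathbf I)u\rangle_q+\|Ru\|_q^2-\|u\|_q^2\\
&\le2\langle f,\Omega v\rangle_q+CA^2 .
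\end{aligned}\tag{A.11}
$$

The second line uses (A.7), (A.8), and the bound $O(\eta BA^2)$ that (A.2) gives for the third term.

Apply (BS) in $H^{r+2}$, and then (A.3) with $\ell^{-4}$ in place of $\theta$. This yields a nonrandom set $\mathcal U_0\subset\mathcal U$ with $\log|\mathcal U_0|\lesssim\ell^4\kappa=\ell^3\lambda$, such that every $\Omega\in\mathcal U$ has some $\Omega_1\in\mathcal U_0$ with $\|\mathcal E(\Omega-\Omega_1)\|_{\kappa,1}\lesssim\ell^{-4}A$.

By (A.6) and a union bound, outside an event of probability $e^{-K\lambda}$ we have $\Delta_{\exp\Omega_1}(z)\ge-2(K+C\ell^3)A^2$ for all $\Omega_1\in\mathcal U_0$. For such $z$, (A.11), (A.5) and (A.7) give

$$
-\langle f,\Omega v\rangle_q\lesssim(K+\ell^3+\ell^{-4}\sqrt B)A^2\qquad\text{for all }\Omega\in\mathcal U .
$$

The set $\mathcal U$ is symmetric and the left side is linear in $\Omega$. With (A.10) we obtain

$$
|\langle f,\Omega_0v\rangle_q|\lesssim(K\ell^6+\ell^{-1}\sqrt B)\,A\|h\|_q . \tag{A.12}
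$$

*The normal term.* Put $\tilde u=u+w$, so that $f=(g-w)+\tilde u$. At the design points $|v+\tilde u|=|v|=1$, and hence $v\cdot\tilde u=-|\tilde u|^2/2$ there. Since $\mathcal P$ is self-adjoint,

$$
\begin{aligned}
\langle f,(\mathcal P\psi)v\rangle_q={}&\langle g-w,(\mathcal P\psi)v\rangle_q-\kappa^{2r}\!\int(v\cdot\tilde u)\,\mathcal P\psi\\
&+\big\{\langle\tilde u,(\mathcal P\psi)v\rangle_q-\langle v\cdot\tilde u,\mathcal P\psi\rangle_q\big\}-\tfrac12\langle\mathcal P|\tilde u|^2,\psi\rangle_\kappa .
\end{aligned}
$$

We bound the four terms with Lemma A.4 and (A.10).

- The first is $O(\ell^{-\delta}\sqrt BA\|h\|_q)$ by (A.2).
- The second is $O(\|\tilde u\|_{\kappa,-r}\|\mathcal P\psi\|_{\kappa,-r})$, which has the same bound.
- The third is $O(\eta\sqrt BAN^{c/4}\|h\|_q)=o(A\|h\|_q)$ by Lemma A.1.
- For the fourth, Lemma A.2 and the rescaled product estimate (M) give
$$
\big\|\mathcal P|\tilde u|^2\big\|_{\kappa,-\delta}\lesssim\|\tilde u\|_\infty\big(\|\tilde u\|_{\kappa,-\delta}+(\kappa/N)^\delta\|\tilde u\|_{\kappa,0}\big)\lesssim\eta\sqrt BAN^{c/4}.
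$$
Pairing with $\|\psi\|_{\kappa,\delta}$ shows that this term is also $o(A\|h\|_q)$.

Together with (A.9) and (A.12), these bounds give

$$
\|h\|_q\lesssim\big(K\ell^6+\ell^{-\delta}\sqrt B+o(1)\big)A .
$$

Choose first $\ell$, then $B_0$, and then $N$ large. ∎

### A.4 Moving the Low Frequencies

Now take $\ell=1$, so that $\kappa=\lambda$. For $0<\theta\le1$, let

$$
\mathcal G_\lambda^\theta=\{z\in\mathcal G_\lambda:\ \omega\le C_0\theta^{r+2}\sqrt BA\}.
$$

Lemma A.4 shows that $\mathcal G^1_\lambda=\mathcal G_\lambda$.

**Lemma A.6.** *Let $\lambda\in[\Lambda,N]$ and $\|f_0\|_q\le A$, and suppose that all $z_j^0=\mathbf e+f_0(t_j)$ are unit vectors. For large $N$, the set $\mathcal G^\theta_\lambda$ has a measurable partition into at most $e^{C_\theta\lambda}$ cells. Each cell has a map $R:\mathbb R\to SO(d)$ such that, for all $z$ in the cell,*

$$
\Delta_R(z)\le-\|S_\lambda f_z\|_q^2+C_1(1+\theta^2B)A^2, \tag{A.13}
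$$

$$
\|Rz-z^0\|_N\lesssim\sqrt BA\lambda^{-r},\qquad\max_j|(Rz)_j-z_j^0|\lesssim\eta . \tag{A.14}
$$

*The constant $C_\theta$ does not depend on $B$, and $C_1$ depends on neither $B$ nor $\theta$.*

*Proof.* By (BS), we can choose at most $e^{C_\theta\lambda}$ cells so that $g=S_\lambda f_z$ varies by at most $\theta^{r+2}\sqrt BA\lambda^{-r}$ in $L^\infty(I)$ on each. Fix a point of a cell, and mark its decomposition in Lemma A.4 by the subscript $*$. The function $f_0$ is also controlled at $\lambda$. Mark its decomposition by the subscript $0$.

For $v\in\{v_*,v_0\}$, solve

$$
U'=(v'v^{\mathsf T}-vv'^{\mathsf T})\,U\quad\text{on }\mathbb R,\qquad U(0)\in SO(d),\quad U(0)\mathbf e=v(0).
$$

The solution takes values in $SO(d)$ and has $[U]_\lambda\lesssim\eta$. Since $|v|=1$ on $I$, the function $v$ solves the same equation there, so $U\mathbf e=v$ on $I$. Put $R=U_0U_*^{\mathsf T}$. Then $[R]_\lambda\lesssim\eta$, and $Rv_*=v_0$ on $I$.

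For $z$ in the cell, put $Y=\mathcal E(g-g_*^\natural)$. On $I$ we have $g-g_*^\natural=(g-g_*)+w_*$. Lemma A.4, (A.3) and (A.4) therefore give $\|Y\|_{\lambda,1}\lesssim\theta\sqrt BA$.

At the design points $z=v_*+Y+u$. Hence $Rz-\mathbf e$ is interpolated by $X+Ru$, where $X=g_0^\natural+RY$. By (A.4), the bound $\|g_0\|_q\le A$ and Lemma A.1,

$$
\|X\|_q+\lambda^{-1}\|X\|_{H^{r+1}}\lesssim(1+\theta\sqrt B)A .
$$

Also $\|Ru\|_{\lambda,-1}\lesssim\omega\lesssim\theta\sqrt BA$. Now

$$
\Delta_R(z)\le-\|g\|_q^2+\|X\|_q^2+2\langle X,Ru\rangle_q+\|Ru\|_q^2-\|u\|_q^2,
$$

so (A.2) and (A.8) give (A.13).

At the design points, $Rz-z^0=R(Y+u)-w_0-u_0$. Applying (Z), (A.1) and Lemma A.4 to these four functions gives (A.14). ∎

### A.5 Proof of Theorem 2.1

Fix $\theta\le1$ with $C_1\theta^2\le1/8$. Let $\theta_1\le1$ be small, depending on $\theta$, and then let $B\ge8C_1$ be large. We claim that

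$$
\Pi_\gamma(\mathcal G_\lambda\setminus\mathcal G_{\lambda/2})\le3e^{-2K\lambda}\qquad\text{for }\Lambda\le\lambda\le\theta_1^2N . \tag{A.15}
$$

Apply Lemma A.5, with $\theta_1$ and $2K$, at every scale $2^k\lambda\le N$. Note that $\mathcal G_\lambda\subset\mathcal G_{2^k\lambda}$. Outside an event of probability $2e^{-2K\lambda}$, every $z\in\mathcal G_\lambda$ then satisfies

$$
\omega^2\lesssim\sum_{k\ge0}4^{-k}\theta_1^2B\gamma2^k\lambda+(\lambda/N)^2B\gamma N\lesssim\theta_1^2BA^2 .
$$

For small $\theta_1$, this means that $z\in\mathcal G_\lambda^\theta$.

If such a $z$ is not in $\mathcal G_{\lambda/2}$, then $\|S_\lambda f_z\|_q^2>BA^2/2$. Lemma A.6 with $f_0=0$ gives $\Delta_R(z)\le-BA^2/4$ for one of at most $e^{C_\theta\lambda}$ fixed maps $R$. By (A.6), this has probability at most $e^{C_\theta\lambda-B\lambda/8}$, which is below $e^{-2K\lambda}$ for large $B$. This proves (A.15).

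Let $\lambda_1$ be the first of $\Lambda,2\Lambda,4\Lambda,\dots$ that is at least $\theta_1^2N/2$. Lemma A.3 with $\Lambda'=N$ gives, for large $B$,

$$
\Pi_\gamma(\mathcal G_{\lambda_1}^c)\le\Pi_\gamma\big(\|f_z\|_q^2>B\gamma\theta_1^2N/2\big)\le e^{-2KN}.
$$

Summing (A.15) over $\lambda=2\Lambda,4\Lambda,\dots,\lambda_1$ yields $\Pi_\gamma(\mathcal G_\Lambda^c)\le e^{-K\Lambda}$.

Now take $\lambda=\Lambda$, so that $A\lambda^{-r}=\varepsilon$. For $z\in\mathcal G_\Lambda$, the function $g=S_\Lambda f_z$ has $\|g\|_q^2\le B\gamma\Lambda$. By (Z), $\|z-\mathbf e-g\|_N\lesssim\Lambda^{-r}\omega\lesssim\sqrt B\varepsilon$. This is part 1.

For part 2, apply Lemma A.6 with $\theta=1$. Some cell has probability at least $\frac12e^{-C\Lambda}$. By (A.6) and (A.13), its image under $R$ has probability at least $e^{-CB\Lambda}$. By (A.14), this image lies in the required neighborhood of $z^0$. ∎

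## B Posterior Contraction

Constants may now depend on the truth and on the prior. We use the following form of Theorem 2.1 of van der Vaart and van Zanten (2008).

**(G)** Suppose that $\phi_{w_0}(\varepsilon_n)\le n\varepsilon_n^2$, $K>1$ and $e^{-Kn\varepsilon_n^2}<1/2$. Then $\Pr(\|W-w_0\|_\infty<2\varepsilon_n)\ge e^{-n\varepsilon_n^2}$. There is also a set of probability at least $1-e^{-Kn\varepsilon_n^2}$ that is covered by $e^{6Kn\varepsilon_n^2}$ balls of radius $3\varepsilon_n$. The set they construct is the sum of a centered RKHS ball and a centered uniform ball, so it is convex and contains zero.

### B.1 Tests

The prior charges nearly singular covariance matrices, near which the Hellinger distance is not Lipschitz in $\mathbf L$. We therefore test with bounded features. For a single parameter value $\vartheta=(\boldsymbol\mu,\boldsymbol\tau,\mathbf L)$ and $\boldsymbol\xi\sim\mathcal N_D(0,\mathbf I)$, put

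$$
\Phi(\mathbf y)=e^{-|\mathbf y|^2/2}(1,\mathbf y,\mathbf y\mathbf y^{\mathsf T}),\qquad\mathfrak m(\vartheta)=\mathrm E\,\Phi\big(\boldsymbol\mu+\operatorname{diag}(e^{\boldsymbol\tau})\mathbf L\boldsymbol\xi\big).
$$

**Lemma B.1.** *The map $\mathfrak m$ is globally Lipschitz. Uniformly in $\vartheta$ and $t\in I$, both $|\mathbf P-\mathbf P_0(t)|$ and the Hellinger distance between the normal laws of $\vartheta$ and $\vartheta_0(t)$ are $O(|\mathfrak m(\vartheta)-\mathfrak m(\vartheta_0(t))|)$.*

*Proof.* We have $|\partial_i\Phi(\mathbf y)|\lesssim e^{-y_i^2/4}$, which bounds the derivatives in $\boldsymbol\mu$. The variable $\zeta=\mathbf l_i\cdot\boldsymbol\xi$ is standard normal, and $\mathrm E(|\boldsymbol\xi|\mid\zeta)\le|\zeta|+\sqrt D$. The derivatives in $\tau_i$ and $l_{ik}$ are thus at most a constant times

$$
e^{\tau_i}\,\mathrm E\Big[e^{-(\mu_i+e^{\tau_i}\zeta)^2/4}(|\zeta|+\sqrt D)\Big]\lesssim e^{\tau_i}\int e^{-(\mu_i+e^{\tau_i}x)^2/4}dx=2\sqrt\pi .
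$$

Integrating along segments and great circles proves the first claim.

Weighting $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ by $e^{-|\mathbf y|^2/2}$ and normalizing gives the normal law with mean $(\mathbf I+\boldsymbol\Sigma)^{-1}\boldsymbol\mu$ and covariance $\mathbf I-(\mathbf I+\boldsymbol\Sigma)^{-1}$. So $(\boldsymbol\mu,\boldsymbol\Sigma)$ is a rational function of $\mathfrak m(\vartheta)$, and this function is smooth near the compact set $\mathfrak m(\vartheta_0(I))$. Both distances are Lipschitz in $(\boldsymbol\mu,\boldsymbol\Sigma)$ near the nonsingular truth. This proves the second claim when $|\mathfrak m(\vartheta)-\mathfrak m(\vartheta_0(t))|$ is small. Otherwise it holds because both distances are bounded. ∎

**Lemma B.2.** *Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Suppose that the following hold for large $n$.*

*(a) For some $C$ and some $c_n\to0$,*

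$$
\Pi\Big(\|\vartheta-\vartheta_0\|_N\le C\varepsilon_n,\ \max_j|\vartheta(t_j)-\vartheta_0(t_j)|\le c_n\Big)\ge e^{-Cn\varepsilon_n^2}.
$$

*(b) For every $K$ there is $C_K$ such that some union of at most $e^{C_Kn\varepsilon_n^2}$ balls of $\|\cdot\|_N$-radius $C_K\varepsilon_n$ has prior mass at least $1-e^{-Kn\varepsilon_n^2}$.*

*Then (3.2) holds.*

*Proof.* On the set in (a), the parameters stay in a compact set of nonsingular normal laws. The mean and variance of the log-likelihood ratio are therefore $O(n\varepsilon_n^2)$ there. By the Jensen and Chebyshev inequalities (Ghosal and van der Vaart, 2007, Lemma 10), the integrated likelihood ratio is at least $e^{-C_2n\varepsilon_n^2}$ with probability tending to one. Take $K=C_2+1$ in (b). The complement of the union then has vanishing expected posterior mass.

Write $\mathfrak m_0=\mathfrak m(\vartheta_0)$. Consider a ball that contains some $\vartheta_1$ for which $b=\mathfrak m(\vartheta_1)-\mathfrak m_0$ has $\|b\|_N>C_3\varepsilon_n$. For large $C_3$, Lemma B.1 gives $\|\mathfrak m(\vartheta)-\mathfrak m(\vartheta_1)\|_N\le\|b\|_N/4$ throughout the ball. The statistic

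$$
\frac1n\sum_{m,j}b(t_j)\cdot\big(\Phi(\mathbf y_{mj})-\mathfrak m_0(t_j)\big)
$$

has mean zero under $\vartheta_0$ and mean at least $\frac34\|b\|_N^2$ on the ball. Reject when it exceeds $\frac12\|b\|_N^2$. Since $\Phi$ is bounded, Hoeffding's inequality bounds both errors by $e^{-c'C_3^2n\varepsilon_n^2}$.

Choose $C_3$ with $c'C_3^2>C_K+C_2+1$, and take the maximum of these tests. Its type I error tends to zero, and its type II error on these balls is $o(e^{-C_2n\varepsilon_n^2})$. So the expected posterior mass of $\{\|\mathfrak m(\vartheta)-\mathfrak m_0\|_N>C_3\varepsilon_n\}$ vanishes. Lemma B.1 now gives (3.2). ∎

In the covariance model, the map $(\boldsymbol\mu,\mathbf L)\mapsto\mathrm E\,\Phi(\boldsymbol\mu+\mathbf L\boldsymbol\xi)$ is Lipschitz because $\Phi$ is. Conditions (a) and (b) then follow directly from (G). This proves the claim in Remark 2.

### B.2 Proof of Theorem 3.1

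We first derive a lower bound on $n\varepsilon_n^2$. A smooth bump of height one and width $1/k$ has $\|\cdot\|_q^2\lesssim k^{2\nu}$. Hence the conditional variance of a coordinate of $Z$ at one point of $\{1/k,2/k,\dots,1\}$, given its values at the others, is at least a constant times $k^{-2\nu}$. It follows that $\Pr(\|Z\|_{L^\infty(I)}<x)\le(Cxk^\nu)^k$.

Take $k$ to be a small multiple of $x^{-1/\nu}$. Then (3.1) implies $n\varepsilon_n^2\gtrsim\varepsilon_n^{-1/\nu}$. For $\Lambda=C_4n\varepsilon_n^2$, this gives

$$
\Lambda^{-\nu}\lesssim\varepsilon_n,\qquad\Lambda\gtrsim n^{1/(2\nu+1)}.
$$

Since $n\ge N$, (2.2) holds for large $n$ with any positive $a<\min\{2\nu-1,\,1/(2\nu+1)\}$.

For each row, (3.1) provides $h\in H^r$ with $\|h\|_q^2\le2\gamma n\varepsilon_n^2$ and $|\mathbf e_i+h-\mathbf l_{0i}|<\varepsilon_n$ on $I$. Put $f_0=h^\natural$. By (A.4), $\|f_0\|_q^2\le\gamma\Lambda$ if $C_4$ is large. On $I$, the vector $\mathbf e_i+f_0$ has norm one and is within $2\varepsilon_n$ of $\mathbf l_{0i}$.

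Part 2 of Theorem 2.1, with $K=1$, gives the bound in (a) for this row. Part 1 gives the bound in (b), because (BS) covers $\{\|g\|_q^2\le C\gamma\Lambda\}$ by $e^{C'\Lambda}$ uniform balls of radius $\sqrt\gamma\Lambda^{-\nu}$. For $(\boldsymbol\mu,\boldsymbol\tau)$, both bounds come from (G). Independence and a union bound give (a) and (b) for $\vartheta$, and Lemma B.2 applies. ∎

### B.3 Proof of Theorem 3.2

Put $\lambda=n^{1/(2\beta+1)}=n\varepsilon_n^2$ and $\gamma_n=\lambda^{2r}/n=\lambda^{2\nu-2\beta}$. Then

$$
\sqrt{\gamma_n}\,\lambda^{-\nu}=\varepsilon_n,\qquad\gamma_n\lambda^{1-2\nu}=\lambda^{1-2\beta}.
$$

Fix a positive $a<\min\{2\beta-1,\,1/(2\beta+1)\}$. For large $n$, (2.2) holds whenever $\Lambda\asymp\lambda$ and $\gamma=O(\gamma_n)$.

Extend $\boldsymbol\mu_0$, $\boldsymbol\tau_0$ and $\mathbf l_{0i}-\mathbf e_i$ to compactly supported $C^\beta$ functions. Their Littlewood–Paley blocks at frequency $2^j$ are $O(2^{-j\beta})$ in both $L^2$ and $L^\infty$. As $\beta<r$, smooth truncation at frequency $\lambda$ gives approximations $h$ with uniform error $O(\varepsilon_n)$ and

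$$
\|h\|_q^2\lesssim\lambda^{2r-2\beta}=\gamma_n\lambda .
$$

By Li and Linde (1999, Theorem 1.2), an entropy bound $O(x^{-\alpha})$, $\alpha<2$, for the RKHS unit ball implies a small ball exponent $O(x^{-2\alpha/(2-\alpha)})$. By (BS) we may take $\alpha=1/r$. So for $\gamma\asymp\gamma_n$, the small ball exponent of $(\boldsymbol\mu,\boldsymbol\tau)$ at $\varepsilon_n$ is $O((\sqrt\gamma/\varepsilon_n)^{1/\nu})=O(\lambda)$. Thus (G) applies with a constant multiple of $\varepsilon_n$.

For (a), restrict to $J\in[\lambda,2\lambda]$, which has probability at least $e^{-2\lambda}$ for large $n$. On this event $\gamma\asymp\gamma_n$. Apply (G) to $(\boldsymbol\mu,\boldsymbol\tau)$. Apply part 2 of Theorem 2.1 to each row, with $f_0=h^\natural$ and $\Lambda$ a large multiple of $\lambda$. The bounds are uniform in $J$, so they can be multiplied and integrated.

For (b), discard the event $J>K\lambda$, which has probability $e^{-K\lambda}$. Then $\gamma\le\bar\gamma=K^{2r}\gamma_n$. The set that (G) provides at scale $\bar\gamma$ is convex and contains zero, so its probability is no smaller at any $\gamma\le\bar\gamma$.

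For the rows, apply part 1 of Theorem 2.1 with $\Lambda=\lambda$. With conditional probability at least $1-e^{-K\lambda}$, the row $\mathbf l_i$ is within $O(\varepsilon_n)$ of the fixed set $\{\mathbf e_i+g:\|g\|_q^2\le C\bar\gamma\lambda\}$. By (BS), this set has entropy $O(\lambda)$ at radius $\varepsilon_n$. The total mass discarded is at most $(D+1)e^{-K\lambda}$, and $K$ is arbitrary. So (b) holds, and Lemma B.2 applies. ∎

## C Inconsistency for the Squared Exponential Kernel

The RKHS $\mathbb H$ of $\exp(-t^2/2\rho^2)$ has the orthonormal basis $e^{-t^2/2\rho^2}t^k/(\rho^k\sqrt{k!})$, $k\ge0$ (Steinwart et al., 2006). By the Cauchy–Schwarz inequality, its elements are entire and satisfy

$$
|f(\zeta)|\le\|f\|_{\mathbb H}\,e^{(\operatorname{Im}\zeta)^2/\rho^2}. \tag{C.1}
$$

As before, $f_z$ is the interpolant of $z-\mathbf e$ of least norm.

**Lemma C.1.** *Let $d=2$, let $N$ be large, and suppose that $\|f_z\|_{\mathbb H}\le e^N$. There are real $b_0,b_1,b_2$ with $|b_1|\lesssim\sqrt N$ and $|b_2|\lesssim1$ such that*

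$$
\max_j\big|z_{j1}-\cos(b_0+b_1t_j+b_2t_j^2)\big|\lesssim N^{-1/2}.
$$

*Proof.* Write $(w_1,w_2)=\mathbf e+f_z$ and $G=w_1^2+w_2^2-1$. By (C.1), these functions are bounded by $e^{CN}$ on $|\zeta|\le\sqrt N$. Since $G$ vanishes at all $t_j$, the maximum principle for $G/\prod_j(\zeta-t_j)$ gives

$$
|G(\zeta)|\le e^{CN}\Big(\frac{c_1\sqrt N+1}{\sqrt N-1}\Big)^N\le\frac12\qquad\text{for }|\zeta|\le c_1\sqrt N,
$$

if $c_1$ is small.

On this disc $(w_1+iw_2)(w_1-iw_2)=1+G$, so $e^{-C'N}\le|w_1+iw_2|\le e^{C'N}$. Hence $w_1+iw_2=e^{i\varphi}$ for a holomorphic $\varphi$ with $|\operatorname{Im}\varphi|\le C'N$. For $k\ge1$, its Taylor coefficients satisfy $|\varphi_k|\le2C'N(c_1\sqrt N)^{-k}$. The terms with $k\ge3$ sum to $O(N^{-1/2})$ on $I$. Finally, $\varphi(t_j)$ is real and $z_{j1}=\cos\varphi(t_j)$. Take $b_k=\operatorname{Re}\varphi_k$. ∎

*Proof of Theorem 3.3.* Values $x_j$ at the design points can be interpolated by $e^{-t^2/2\rho^2}$ times a polynomial of degree less than $N$. By Lagrange's formula, the coefficients of this polynomial are at most $(CN)^N\max_j|x_j|$. The interpolant therefore has $\mathbb H$-norm at most $e^{CN\log N}\max_j|x_j|$.

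It follows that $\|f_z\|_{\mathbb H}\le1$ on the set $\{\max_j|z_j-\mathbf e|\le e^{-N^2}\}$, whose uniform measure is at least $e^{-CN^3}$. For each row, the normalizing constant of (2.1) thus lies between $e^{-CN^3}$ and one, and this set has prior probability at least $e^{-CN^3}$.

Consider the event that every row lies in this set and that $\|(\boldsymbol\mu,\boldsymbol\tau)\|_\infty\le1$. It has prior probability at least $e^{-CN^3}$. On it, the log-likelihood ratio has mean and variance $O(n)$. As in Lemma B.2, the integrated likelihood ratio is at least $e^{-C(n+N^3)}$ with probability tending to one.

For the second row $z=\mathbf l_2$, on the other hand,

$$
\Pi_\gamma(\|f_z\|_{\mathbb H}>e^N)\le\exp\big(CN^3-e^{2N}/2\gamma\big).
$$

Since $n\le Ne^N$, the expected posterior mass of this event vanishes. As $\rho_{12}=l_{21}$, the conclusion of Lemma C.1 holds for $\rho_{12}$ with posterior probability tending to one.

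It remains to show that the cosines in Lemma C.1 stay away from $\rho_{0,12}$. Suppose instead that $\|h_N-\rho_{0,12}\|_N\to0$ along a subsequence, where $h_N(t)=\cos(b_0+b_1t+b_2t^2)$ with $b_0\in[0,2\pi]$, $|b_1|\lesssim\sqrt N$ and $|b_2|\lesssim1$. The functions $h_N-\rho_{0,12}$ oscillate by $o(1)$ on intervals of length $O(1/N)$. Hence $h_N\to\rho_{0,12}$ in $L^2(I)$.

Pass to a further subsequence along which $b_0$ and $b_2$ converge and $b_1$ has a limit in $[-\infty,\infty]$. If that limit is finite, then $\rho_{0,12}$ has the excluded form. If it is infinite, the Riemann–Lebesgue lemma shows that $h_N$ tends weakly to zero while $\|h_N\|_{L^2(I)}^2\to1/2$. This contradicts convergence in $L^2(I)$, and the theorem follows. ∎
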